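# When does cross-validation smooth the categorical variables in a mixed-data density estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the least-squares cross-validated estimator of Li and Racine (2003) smooths across categories at all. We use nonnegative categorical weights, a standard nonnegative kernel, and one bandwidth for the continuous variables. For a fixed bounded density with a square integrable gradient, we show that almost surely, for all large samples, every categorical variable on which the density depends receives a smoothing parameter of exactly zero. If it depends on all of them, the estimator is then the frequency estimator. When the cell densities are distinct, the same happens in a search over all doubly stochastic weight matrices. One derivative cannot be replaced by a fraction of one, and jumps can switch smoothing back on. We then allow any number of cells, assuming uniform smoothness of order three and an effective sample size exceeding a power of $\log n$. An explicit threshold, with a sharp constant, decides whether cross-validation returns the frequency estimator. In one example it does so with up to $n^{3.49}$ cells.

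## 1. Introduction and background

The frequency estimator of a joint density of categorical and continuous variables uses, in each cell, only the observations that fall there. The estimator of Li and Racine [8] also borrows from other cells, through the kernel of Aitchison and Aitken [1]. Its categorical parameter $\lambda$ and its bandwidth $h$ are chosen together by least-squares cross-validation. The method is widely used, for instance through the np package [6], and is recommended because it avoids splitting the sample.

With $p$ continuous variables, the theory in [8] compares the selected $\lambda$ with a benchmark $\lambda_o=c_2n^{-2/(p+4)}$. The sign of $c_2$ is not discussed there. For twice differentiable densities on $\mathbb R^p$ that depend on the categories, it is always negative, as we show in Section 2. The benchmark therefore corresponds to negative kernel weights. This leaves open what cross-validation does when the weights are nonnegative.

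Ouyang, Li and Racine [11] extended [8] to vector parameters and showed that uniformly distributed variables behave differently from the others. For conditional densities, Hall, Racine and Li [5] showed that irrelevant variables are smoothed out. Grund and Hall [4] let the dimension grow in the purely binary problem. Minimax rates for mixed data are given in [3,10].

Two papers come closer to our question. Li, Simar and Zelenyuk [7] found numerically that smoothing discrete regressors can be worse than separate estimation, and linked this to the continuous bandwidth. Nagler [9] observed that the asymptotically optimal jittering estimator does not smooth the discrete variables, but his bandwidth condition excludes such smoothing from the outset. We know of no earlier result showing that cross-validation discards the categorical kernel, or determining when it does.

We prove that it does so for every fixed bounded density that has a square integrable gradient and depends on all the categorical variables. The conclusion is an exact equality of estimators, not just an asymptotic equivalence. The main argument for smoothing categories is that cells may outnumber observations, so we also let the number of cells grow without restriction. Under uniform smoothness and a mild condition on the effective sample size, we find the exact point at which smoothing begins.

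Section 2 treats a fixed density and Section 3 a growing number of cells. Section 4 gives examples, and Section 5 lists open directions. Proofs are in the appendices.

## 2. Estimating a joint density with a fixed number of cells

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with density $f$ on $\mathscr D\times\mathbb R^p$, where $p\ge1$ and $\mathscr D=\prod_{j=1}^k\{0,\dots,m_j-1\}$ with $m_j\ge2$. Write $f_x=f(x,\cdot)$, $f_Y=\sum_xf_x$ and $\langle g,g'\rangle=\sum_x\int g_xg'_x\,dy$. Matrices act on $x$. Convolutions, $\nabla$ and $\Delta$ act on $y$. The $L^2$ Sobolev space of order $\alpha$ is $\mathcal H^\alpha$.

Let $W_h(y)=h^{-p}\prod_{r=1}^p w(y_r/h)$, $W=W_1$, $\kappa=\int u^2w(u)\,du$ and $R=\int W^2$. We also write $W_h$ for convolution with this kernel. For a matrix $A$ of weights between cells, put

$$\bar f_h(x,y)=\frac1n\sum_i\mathbf 1(X_i=x)W_h(y-Y_i),\qquad \hat f_{h,A}=A\bar f_h .$$

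Thus $A=I$ gives the frequency estimator $\bar f_h$. The cross-validation function is

$$CV(h,A)=\|A\bar f_h\|^2-\frac2{n(n-1)}\sum_{i\ne l}A(X_i,X_l)W_h(Y_i-Y_l).\tag{2.1}$$

Let $(L_jg)(x)$ be $g(x)$ minus the average of $g$ over the $m_j-1$ cells that differ from $x$ only in coordinate $j$. The Aitchison–Aitken kernel is

$$A_\lambda=\prod_{j=1}^k(I-\lambda_jL_j),\qquad 0\le\lambda_j\le(m_j-1)/m_j.\tag{2.2}$$

We consider both *separate parameters* and a *common parameter*. The latter means that the $m_j$ are equal and $\lambda_1=\dots=\lambda_k$, as in [8]. A hat denotes any global minimizer of (2.1), and $\hat f$ is the resulting estimator. Variable $j$ is *relevant* if $L_jf\neq0$. It is irrelevant only if it is both uniform and independent of all the other variables.

**Assumption (A).** (i) $f_Y\le C_0$. (ii) $w$ is an even probability density which is either Gaussian or Lipschitz with compact support. (iii) $h$ is selected from $H_n=[n^{-1/p},1]$.

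For large $n$, the set $H_n$ contains the range used in [8].

If $A$ is doubly stochastic, we have the standard Dirichlet form identity

$$\langle g,(I-A)g\rangle=\tfrac12\sum_{x,x'}A(x,x')\|g_x-g_{x'}\|^2.\tag{2.3}$$

For binary variables, [8] minimizes $B_1h^4-B_2\lambda h^2+B_3\lambda^2+B_4(nh^p)^{-1}$, where $B_3>0$, so $\lambda_o$ has the sign of $B_2$. If every $f_x\in\mathcal H^2$, integration by parts in the formula for $B_2$ following Eq. (B.20) of [8] gives

$$B_2=-\kappa\sum_j\langle\nabla f,L_j\nabla f\rangle .$$

By (2.3), this is negative unless all the $f_x$ coincide. No range for $\lambda$ is stated in [8]. For such densities, the convergence to $\lambda_o$ in its Eq. (B.7) can hold only if negative weights are allowed.

In words, the two biases reinforce each other. Raising $\lambda$ from zero adds squared bias of order $\lambda h^2$ and removes variance of order only $\lambda/(nh^p)$. The next theorem shows that cross-validation detects this, and that one derivative suffices.

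**Theorem 2.1.** *Let $f$ and $\mathscr D$ be fixed, let Assumption (A) hold, and suppose that every $f_x\in\mathcal H^1$. Almost surely, for all large $n$, the following hold.*

*(i) With separate parameters, $\hat\lambda_j=0$ for every relevant $j$. With a common parameter, $\hat\lambda=0$ if at least one variable is relevant.*

*(ii) If the $f_x$ are pairwise distinct and $A$ ranges over a fixed closed set of doubly stochastic matrices containing $I$, then $\hat A=I$.*

Part (ii) covers symmetric stochastic kernels for ordered categories. It also allows every entry of $A$ to be cross-validated.

The competitor in the simulations of [8] has its own bandwidth in each cell. Define it by $\check f_x=(n_x/n)\check g_x$, where $\check g_x$ is the kernel estimate from the $n_x$ observations in cell $x$, cross-validated over $H_{n_x}$.

**Corollary 2.1.** *In Theorem 2.1(i), suppose also that all variables are relevant, every $f_x\in\mathcal H^2$, and $\pi_x=P(X=x)>0$ for all $x$. Then almost surely*

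$$\frac{\|\hat f-f\|^2}{\|\check f-f\|^2}\to\frac{\big(\sum_x\|\Delta f_x\|^2\big)^{p/(p+4)}}{\sum_x\pi_x^{4/(p+4)}\|\Delta f_x\|^{2p/(p+4)}}\ \ge1,$$

*with equality only if $\|\Delta f_x\|^2$ is proportional to $\pi_x$.*

Neither the derivative nor double stochasticity can be dropped from Theorem 2.1. Let $\phi$ be the characteristic function of $W$.

**Theorem 2.2.** *Let Assumption (A) hold. In each part the density is fixed, and the conclusion holds almost surely for all large $n$.*

*(i) Let $p=1$, with separate parameters and all variables relevant. Suppose that each $f_x$ is in $\mathcal H^1$ on every component of the complement of a finite set $\{y_l\}$. Let $J_l\in\mathbb R^{\mathscr D}$ be the vector of jumps at $y_l$, and suppose that not all $J_l$ vanish. Put*

$$\tau_j^J=\frac{\int\phi(1-\phi)u^{-2}du}{\int(1-\phi)^2u^{-2}du}\cdot\frac{\sum_lJ_l^{\mathsf T}L_jJ_l}{\sum_l|J_l|^2}.$$

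*Then $\hat\lambda=0$ if $\min_j\tau_j^J>1$, and $\hat\lambda\ne0$ if $\min_j\tau_j^J<1$.*

*(ii) For $p=1$ and one binary variable, there is a bounded density with $f_0\neq f_1$, lying in $\mathcal H^\alpha$ for every $\alpha<1$, for which $\hat\lambda>0$.*

*(iii) Let $A$ be nonnegative with unit column sums but not doubly stochastic. There is a smooth density with distinct $f_x$ for which cross-validation over $\{(1-\lambda)I+\lambda A:0\le\lambda\le1\}$ gives $\hat\lambda>0$.*

For the Gaussian kernel, the first factor in $\tau^J_j$ is $1/\sqrt2$. If the entries of each $J_l$ share a sign, as at the edge of a common support, the second factor is at most one. Such a jump in the continuous variable therefore switches on smoothing of the categorical ones.

## 3. Estimating a joint density with many cells

We now let $k$, the $m_j$ and $f$ depend on $n$ in any way, with $p$, $w$ and $C_0$ fixed. The kernel is (2.2).

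**Assumption (B1).** Every $f_x\in\mathcal H^3$, with $\|\Delta f\|^2\ge\|f\|^2/C_0$ and $\|\nabla\Delta f\|^2\le C_0\|f\|^2$.

**Assumption (B2).** $N=n\|f\|^2$ satisfies $N/(\log n)^{(p+4)/p}\to\infty$.

The quantity $N$ is an effective sample size. When the conditional densities have unit scale, it is of the order of the expected number of observations sharing a cell with a given one. Cells may have probability zero, and the variables may be dependent.

The asymptotically optimal bandwidth of the frequency estimator, and its leading variance, are

$$h_o=\Big\{\frac{pR}{\kappa^2n\|\Delta f\|^2}\Big\}^{1/(p+4)},\qquad V_o=\frac R{nh_o^p}.$$

Define

$$\tau_j=\frac{\kappa h_o^2\langle\nabla f,L_j\nabla f\rangle}{2V_o}=\frac{p\,\langle\nabla f,L_j\nabla f\rangle}{2\kappa h_o^2\,\|\Delta f\|^2}.\tag{3.1}$$

Put $\tau=\min_j\tau_j$ for separate parameters and $\tau=k^{-1}\sum_j\tau_j$ for a common parameter.

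**Theorem 3.1.** *Under Assumptions (A), (B1) and (B2):*

*(i) if $\liminf\tau>1$, then $P(\hat\lambda=0)\to1$;*

*(ii) if $\limsup\tau<1$, then $P(\hat\lambda=0)\to0$.*

*For large $n$, every minimizer of the mean integrated squared error (MISE) over the same set has $\lambda=0$ in case (i) and $\lambda\ne0$ in case (ii).*

The last statement shows that the collapse is no defect of cross-validation: an oracle makes the same choice.

The condition $\tau>1$ concerns only the derivative at $\lambda=0$. With many variables, one must also exclude distant minima, at which small amounts of smoothing in many coordinates remove much of the variance. Lemma B.2 does this by a convexity argument in $h^2$ and the total amount of smoothing.

The next result supplies a nonnegative benchmark in place of $\lambda_o$. Let $\bar L=k^{-1}\sum_jL_j$.

**Theorem 3.2.** *Let Assumptions (A), (B1) and (B2) hold with a common parameter, and suppose that $\|\bar Lf\|^2/V_o\to\infty$. Then*

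$$k\hat\lambda=\frac{V_o}{\|\bar Lf\|^2}\{(1-\tau)_++o_p(1)\},\qquad\frac{\|\hat f-f\|^2}{\min_{h\in H_n}\|\bar f_h-f\|^2}\to1\ \text{ in probability}.$$

In this regime, smoothing brings no first-order gain even after it has switched on. When no variable is close to irrelevant, we obtain the following.

**Corollary 3.1.** *Let Assumptions (A) and (B1) hold, and suppose that $\langle\nabla f,L_j\nabla f\rangle\ge c\|f\|^2$ for all $j$ and a fixed $c>0$.*

*(i) If some deterministic sequence $(h,\lambda)$ has $\mathrm{MISE}/\|f\|^2=o\{(\log n)^{-4/p}\}$, then $P(\hat\lambda=0)\to1$.*

*(ii) If $N$ is bounded, no deterministic sequence has $\mathrm{MISE}/\|f\|^2\to0$.*

## 4. Examples

Throughout this section $p=1$, $w$ is the standard normal density, and $Y$ is standard normal and independent of $X$. We write $\omega=\theta^2+(1-\theta)^2$.

### 4.1. One binary variable

Let $P(X=1)=\theta$, as in Table 1 of [8]. Then

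$$\tau=\frac{(2\theta-1)^2}{3\omega h_o^2},\qquad h_o=\Big(\frac4{3\omega n}\Big)^{1/5}.$$

This crosses one near $n=900$ for $\theta=0.7$, and near $n=47$ for $\theta=0.9$. These figures evaluate an asymptotic criterion and are not finite-sample guarantees.

For $\theta=0.9$, the limit in Corollary 2.1 is about $1.02$. Gains by a factor of two to three are reported in [8] for $n\le200$, in squared error averaged over the sample points. No such gain persists in integrated squared error.

If $\theta=1/2+\eta_n$, smoothing begins when $|\eta_n|$ falls below $\sqrt{3/8}\,h_o\asymp n^{-1/5}$. By Theorem 3.2, it gives no first-order gain as long as $|\eta_n|\gg n^{-2/5}$.

### 4.2. More cells than observations

Let the $k$ components of $X$ be independent Bernoulli variables with $\theta=0.9$. Then $N\asymp n\,(0.82)^k$, and the hypothesis of Corollary 3.1 holds. Note that $\log2/\log(1/0.82)=3.492\ldots$

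If $2^k\le n^{3.49}$, Assumption (B2) holds and $\tau\to\infty$. Cross-validation then returns the frequency estimator with probability tending to one. If $2^k\ge n^{3.5}$, no deterministic choice of $(h,\lambda)$ is consistent in relative MISE.

## 5. Possible extensions

The proofs use unweighted $L^2$ loss and the fact that smoothing in $x$ commutes with smoothing in $y$. We make no claim about likelihood cross-validation, conditional densities or regression, where the cross term need not have a fixed sign.

Three further problems seem worth studying: (i) a separate bandwidth for each continuous coordinate; (ii) categorical smoothing combined with cell-specific bandwidths; and (iii) negative $\lambda$, which the sign of $B_2$ suggests as a method of bias reduction.

## Appendix A

This appendix proves the results of Section 2. The lemmas follow the main proofs.

*Some notation.* Let $\tilde f(t)\in\mathbb C^{\mathscr D}$ be the Fourier transform of $f$ in $y$. Assumption (A)(ii) gives

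$$1-|\phi(u)|\asymp1-\phi(u)\asymp\min(1,|u|^2),\qquad0\le\tfrac\kappa2|u|^2-\{1-\phi(u)\}\le C|u|^4.\tag{A.1}$$

Define

$$V(h)=\frac R{nh^p},\quad B(h)=\|f-W_hf\|^2,\quad M(h)=V(h)+B(h),\quad M_o=\min_{H_n}M,$$

$$d(A)=\frac1n\sum_iA(X_i,X_i),\qquad e[g]=\frac1n\sum_ig(Z_i)-Eg(Z_1),$$

$$M(h,A)=V(h)\,d(A^{\mathsf T}A)+\|f-AW_hf\|^2,\qquad G_h(Q)=\langle f,Q(W_h-W_h^2)f\rangle .$$

The function $CV^*=CV+\|f\|^2+2e[f]$ has the same minimizers as $CV$. The operator norm of a matrix is $\|A\|$, and in the next three proofs $|A|$ is its Frobenius norm. Constants in these three proofs may depend on $f$ and $\mathscr D$.

Lemma A.1 provides a random variable $\Xi_n$ that controls all stochastic errors. For fixed $f$, we have $B(h)\ge ch^4$ on $(0,1]$ and $B(h)\to0$ as $h\to0$. Hence $cn^{-4/(p+4)}\le M_o\to0$, and $\Xi_n=o(M_o)$ almost surely. We fix a realization with this property.

**Proof of Theorem 2.1.** Factor each candidate as $A=A_0(I-Q)$. For separate parameters, $A_0$ is the product of the factors in (2.2) over irrelevant $j$, and $I-Q$ is the product over relevant $j$. In the other cases take $A_0=I$. Then $A_0$ is itself a candidate. It is a symmetric contraction, commutes with $Q$, and fixes $f$.

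We first claim that

$$\langle f,Qf\rangle\ge c|Q|,\qquad\langle\nabla f,Q\nabla f\rangle\ge c|Q|.\tag{A.2}$$

Distinct functions in $\mathcal H^1$ have distinct gradients. In case (ii), the claim follows from (2.3), because $|Q|$ is at most a constant times the largest off-diagonal entry of $I-Q$. In case (i), each relevant $j$ has two cells that differ only in coordinate $j$ and satisfy $f_x\neq f_{x'}$. Their entry in $I-Q$ is at least $\lambda_j/|\mathscr D|$. Since $|Q|\le C\sum_{j\text{ relevant}}\lambda_j$, the claim again follows from (2.3).

*Step 1.* This step uses only the first inequality in (A.2), which needs no smoothness. We have $(I-A)f=Qf$ and $(I-A)^{\mathsf T}(I-A)f=Q^{\mathsf T}Qf$. Moreover,

$$\|Qf\|\ge c|Q|,\qquad d(A^{\mathsf T}A)\ge1/|\mathscr D|,\qquad|e[Q^{\mathsf T}Qf]|\le\Xi_n^{1/2}|Q|^2.$$

Lemmas A.2(i) and A.3(i) therefore give, for large $n$ and uniformly,

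$$CV^*(h,A)\ge c\{M(h)+|Q|^2\}.$$

Since $\min_hCV^*(h,I)\sim M_o$, we conclude that

$$M(\hat h)+|\hat Q|^2=O(M_o).\tag{A.3}$$

In particular, $\hat h\to0$ and $\hat Q\to0$.

*Step 2.* For $f_x\in\mathcal H^1$, dominated convergence and (A.1) give, as $h\to0$ and uniformly in $Q$,

$$B(h)=o(h^2),\qquad G_h(Q)=\tfrac\kappa2h^2\langle\nabla f,Q\nabla f\rangle+o(h^2)|Q|.\tag{A.4}$$

Taking $h=Tn^{-1/(p+2)}$ with $T$ arbitrarily large shows that $M_o=o(n^{-2/(p+2)})$. By (A.3), $V(\hat h)=o(n^{-2/(p+2)})$, so $\hat h\,n^{1/(p+2)}\to\infty$. Hence $M(\hat h)=o(\hat h^2)$. Lemma A.2(iii), (A.2) and (A.4) now yield

$$0\ge CV(\hat h,\hat A)-CV(\hat h,\hat A_0)\ge\{c-o(1)\}\hat h^2|\hat Q|.$$

Thus $\hat Q=0$ for all large $n$. $\square$

**Proof of Corollary 2.1.** Eventually $\hat f=\bar f_{\hat h}$. Since $B(h)\sim\kappa^2h^4\|\Delta f\|^2/4$, Lemma A.3(iii) gives

$$\|\hat f-f\|^2\sim M_o\sim C_W\,n^{-4/(p+4)}\|\Delta f\|^{2p/(p+4)},$$

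where $C_W$ depends only on $W$. Apply the same lemma, with a single cell, to the i.i.d. sequence of observations falling in cell $x$. Their density is $f_x/\pi_x$. The error $n_x/n-\pi_x=O\{(\log n/n)^{1/2}\}$ is negligible, so

$$\|\check f_x-f_x\|^2\sim C_W\,n^{-4/(p+4)}\pi_x^{4/(p+4)}\|\Delta f_x\|^{2p/(p+4)}.$$

Sum over $x$ and use Hölder's inequality. $\square$

**Proof of Theorem 2.2.** We use the following observation. Suppose that $\hat A=I$ along a subsequence. Then $M(\hat h)\sim M_o$ there, by Lemma A.3(iii). This is impossible if some fixed admissible direction $Q$ satisfies

$$G_{\hat h}(Q)-V(\hat h)d(Q)\le-cM(\hat h).\tag{A.5}$$

Indeed, Lemma A.2(iii) would give $CV(\hat h,I-\epsilon Q)<CV(\hat h,I)$ for small $\epsilon>0$.

(i) We have $it\tilde f(t)=\sum_lJ_le^{-ity_l}+\tilde g(t)$ with $g\in L^2$. Let $|\psi(u)|\le C\min(1,u^2)$, and let $D$ be any matrix. Then

$$\int\psi(ht)\tilde f(t)^*D\tilde f(t)\,dt=h\int\frac{\psi(u)}{u^2}\,du\ \sum_lJ_l^{\mathsf T}DJ_l+o(h)|D|.$$

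Here the terms containing $g$ are $O(h^{3/2})|D|$ by Cauchy–Schwarz. The terms from two different jump points are $o(h)|D|$ by the Riemann–Lebesgue lemma. It follows that $B(h)\sim\beta h$ for some $\beta>0$, an expansion familiar from [2]. It also follows that

$$G_h(L_j)=\{\tau^J_j+o(1)\}\beta h,\qquad|G_h(D)|\le Ch|D|.$$

By (A.3), $\hat\lambda\to0$. Lemma A.3(iii) then gives $M(\hat h)\sim M_o$, whence $V(\hat h)\sim\beta\hat h$. Since $\hat Q=\sum_j\hat\lambda_jL_j+O(|\hat\lambda|^2)$ and $d(L_j)=1$, Lemma A.2(iii) gives

$$0\ge CV(\hat h,\hat A)-CV(\hat h,I)\ge2\beta\hat h\sum_j\hat\lambda_j\{\tau_j^J-1+o(1)\}.$$

This forces $\hat\lambda=0$ if all $\tau^J_j>1$. If some $\tau_j^J<1$, then (A.5) holds with $Q=L_j$.

(ii) Let $g$ be the density with characteristic function $(1+t^2)^{-3/4}$, which is that of the difference of two independent gamma variables of shape $3/4$. It is bounded and lies in $\mathcal H^\alpha$ for all $\alpha<1$. Let $g_1$ be the standard normal density, and put

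$$f_0=(1-\epsilon)g/2,\qquad f_1=f_0+\epsilon g_1.$$

Then $B(h)\sim(1-\epsilon)^2\beta h^2$, where $\beta=(4\pi)^{-1}\int(1-\phi)^2|u|^{-3}du$. So $M(\hat h)\sim M_o$ implies $V(\hat h)\sim2B(\hat h)$. On the other hand, $G_h(L_1)\le\kappa\epsilon^2h^2\|g_1'\|^2/2$. For small fixed $\epsilon$, (A.5) follows.

(iii) Put $Q=I-A$, so that $\mathbf 1^{\mathsf T}Q=0$ and $Q\mathbf 1\ne0$. The vector $v=\mathbf 1-\epsilon Q\mathbf 1$ satisfies

$$v^{\mathsf T}Qv=-\epsilon|Q\mathbf 1|^2+O(\epsilon^2)<0$$

for small $\epsilon$. Perturb and rescale $v$ to a probability vector with distinct positive entries, keeping this inequality. Let $f_x$ be $v_x$ times the standard normal density on $\mathbb R^p$. If $\hat A=I$ along a subsequence, Step 2 above gives $M(\hat h)=o(\hat h^2)$, while (A.4) gives $G_{\hat h}(Q)\le-c\hat h^2$. Thus (A.5) holds. $\square$

The remaining lemmas also serve Appendix B, so their constants depend only on $w$, $p$ and $C_0$. Let $\mathcal F$ be either of two families of 0–1 matrices:

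- the matrices with a single nonzero entry, used in Appendix A;
- the shifts $F_a(x,x')=\mathbf 1(x-x'=a)$, $a\in\mathscr D$, with subtraction modulo the $m_j$, used in Appendix B.

Each member has at most one 1 in each row, and the members sum to the all-ones matrix. All matrices below lie in the span of $\mathcal F$. For $A=\sum_Fa_FF$, put $|A|^2=\sum_Fa_F^2$. In both cases $|A^{\mathsf T}|=|A|$ and $|A'A|\le\|A'\|\,|A|$. For shifts we also have $|I|=1$, $|A|\le\|A\|$ and $|A|^2=d(A^{\mathsf T}A)$.

For $K\in\{W,W*W\}$, put $K_h=h^{-p}K(\cdot/h)$. The Hoeffding decomposition [12] reads

$$S_h(A,K):=\frac1{n(n-1)}\sum_{i\ne l}A(X_i,X_l)K_h(Y_i-Y_l)=\langle f,AK_hf\rangle+e[(A+A^{\mathsf T})K_hf]+U_h(A,K),$$

where $U_h$ is a degenerate U-statistic.

**Lemma A.1.** *Under Assumption (A), there is $\Xi_n\ge1/n$ with $E\Xi_n\le Cn^{-1}\log n$ such that, for all $A$, both kernels $K$ and all $h\in H_n$,*

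$$U_h(A,K)^2\le|A|^2\Xi_nV(h),\qquad e[A(I-K_h)f]^2\le|A|^2\Xi_nB(h),\qquad e[Af]^2\le|A|^2\Xi_n.$$

*If $f$ and $\mathscr D$ are fixed, then $\Xi_n=O(n^{-1}\log^3n)$ almost surely.*

**Proof.** By Cauchy–Schwarz, the three inequalities hold with

$$\Xi_n=\frac1n+\sum_Fe[Ff]^2+\sum_K\sup_{h\in H_n}\sum_F\Big\{\frac{U_h(F,K)^2}{V(h)}+\frac{e[F(I-K_h)f]^2}{B(h)}\Big\}.$$

Because the members of $\mathcal F$ partition the pairs of cells,

$$\sum_FEU_h(F,K)^2\le\frac{2EK_h(Y_1-Y_2)^2}{n(n-1)}\le\frac{CV(h)}n,$$

where $CV(h)$ here means $C$ times $V(h)$. For any $b\in L^2$, the same partition gives

$$\sum_FE\,e[Fb]^2\le\frac1n\int f_Y(y)\sum_xb(x,y)^2\,dy\le\frac{C_0\|b\|^2}n.$$

Neither bound depends on the number of cells. Also $\|f\|^2\le C_0$, and $\|(I-K_h)f\|^2\le CB(h)$ by (A.1).

The same bounds hold after applying $h\partial_h$. Indeed, $h\partial_hK_h=\dot K_h$ with $\dot K=-(pK+y\cdot\nabla K)\in L^1\cap L^2$. This kernel is even, integrates to zero and has a finite absolute second moment. Its Fourier transform is therefore $O\{\min(1,|u|^2)\}$, so $\|\dot K_hf\|^2\le CB(h)$.

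By (A.1), $B$ and $V$ change by bounded factors on any interval $[a,2a]$. For an absolutely continuous vector-valued function $\zeta$,

$$\sup_{[a,2a]}|\zeta|^2\le C\int_a^{2a}\big(|\zeta|^2+|h\zeta'|^2\big)\frac{dh}h.$$

Each such interval thus contributes at most $C/n$ to $E\Xi_n$, and $O(\log n)$ of them cover $H_n$.

For the last assertion, take $m\le n<2m$. In $\Xi_n-1/n$, replace $H_n$ by $H_{2m}$ and $V(h)$ by $R/(2mh^p)$. This can only increase the expression. It also makes it a nonnegative reverse submartingale in $n$, since U-statistics are reverse martingales [12]. By Doob's inequality, its maximum over $m\le n<2m$ exceeds $m^{-1}\log^3m$ with probability at most $C/\log^2m$. Apply the Borel–Cantelli lemma along $m=2^r$. $\square$

**Lemma A.2.** *Suppose that $\Xi_n\le M_o$, and put $r(h)=\{\Xi_nM(h)\}^{1/2}$. The following hold uniformly in $h\in H_n$.*

*(i) If $\|A\|\le1$, then*

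$$CV^*(h,A)=M(h,A)+2e[(I-A)^{\mathsf T}(I-A)f]+O(|A|r(h)).$$

*(ii) $\|\bar f_h-f\|^2=M(h)+O(|I|r(h))$ and $\|\bar f_h-W_hf\|^2=V(h)+O(|I|r(h))$.*

*(iii) If $A_0$ is a symmetric contraction that commutes with $Q$ and fixes $f$, then*

$$CV(h,A_0-A_0Q)-CV(h,A_0)=2\{G_h(Q)-V(h)d(A_0^2Q)+O(|Q|r(h))\}+\|A_0Q\bar f_h\|^2.$$

**Proof.** For $\gamma\in\{1,1-1/n\}$, Lemma A.1 gives

$$\gamma S_h(A,K)=\langle f,AK_hf\rangle+e[(A+A^{\mathsf T})f]+O(|A|r(h)).\tag{A.6}$$

The factor $\gamma$ is harmless because $|\langle f,AK_hf\rangle|\le|A|\int f_YK_hf_Y\le C_0|A|$ and $1/n\le\Xi_n\le M(h)$. Separating the diagonal terms, we have

$$\langle A\bar f_h,D\bar f_h\rangle=V(h)d(A^{\mathsf T}D)+(1-1/n)S_h(A^{\mathsf T}D,W*W).\tag{A.7}$$

Substituting (A.6) and (A.7) in (2.1) proves (i).

For (ii), expand the squares. Use (A.6), (A.7) and the identity $\langle\bar f_h,b\rangle=\langle f,W_hb\rangle+e[W_hb]$, with $b=f$ and $b=W_hf$. The terms $e[f]$ cancel.

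For (iii), put $D=A_0Q$. The left side equals

$$2\{S_h(D,W)-\langle A_0\bar f_h,D\bar f_h\rangle\}+\|D\bar f_h\|^2.$$

Apply (A.6) to $D$ and to $A_0D$. In both cases the linear term is $e[(Q+Q^{\mathsf T})f]$, so it cancels. $\square$

**Lemma A.3.** *Let $\|A\|\le1$ and $Q=I-A$.*

*(i) $\|f-AW_hf\|^2\ge c\{B(h)+\|Qf\|^2\}$.*

*(ii) $G_h(Q)\ge-\|Q\|B(h)$.*

*(iii) Suppose that $\Xi_n=o(M_o)$, $|I|$ is bounded, and $I$ is a candidate. If $\|\hat A\|\le1$ and $\|I-\hat A\|\to0$, then $M(\hat h)\sim M_o$ and $\|\bar f_{\hat h}-f\|^2\sim M_o$.*

**Proof.** We have $|\tilde f(t)-\phi(ht)A\tilde f(t)|\ge\{1-|\phi(ht)|\}|\tilde f(t)|$. By (A.1), this gives $\|f-AW_hf\|^2\ge cB(h)$. The identity $Qf=(f-AW_hf)-A(f-W_hf)$ completes (i).

For (ii), use $\phi(1-\phi)=(1-\phi)-(1-\phi)^2$ and $\operatorname{Re}z^*Qz\ge0$.

For (iii), part (ii) and Lemma A.2(iii) give

$$CV^*(\hat h,I)\le CV^*(\hat h,\hat A)+o(M(\hat h))\le\min_hCV^*(h,I)+o(M(\hat h)).$$

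Now use Lemma A.2(i) with $A=I$, and Lemma A.2(ii). $\square$

With one cell, part (iii) is a version of Stone's optimality theorem [13].

## Appendix B

This appendix proves the results of Section 3. We take $\mathcal F$ to be the shifts and write $q=\|f\|^2$, $A=A_\lambda$ and $Q=I-A$.

*Some notation.* The $L_j$ are commuting symmetric matrices with unit diagonal and eigenvalues $0$ and $m_j/(m_j-1)\le2$. We may therefore write

$$I-\lambda_jL_j=e^{-s_jL_j},\qquad s_j\in[0,\infty],\qquad s=\sum_js_j.$$

For finite $s_j$ we have $s_j(1-s_j)\le\lambda_j\le s_j$. Choose a common orthonormal eigenbasis $\{\chi\}$, with $L_j\chi=\ell_j(\chi)\chi$. Then $A$ has eigenvalues $e^{-\sigma}$, where $\sigma=\sum_js_j\ell_j\in[0,2s]$. In particular, $\|Q\|\le\min(1,2s)$.

Let $\mu$ be the measure $(2\pi)^{-p}|\chi^{\mathsf T}\tilde f(t)|^2dt$ on pairs $(\chi,t)$. It has mass $q$, and (B1) gives $\int|t|^6d\mu\le Cq$. Put $\beta(t)=\kappa h_o^2|t|^2/2$. For finite $s$,

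$$\int\beta^2d\mu=\frac p4V_o,\qquad\int\sigma\beta\,d\mu=V_o\sum_js_j\tau_j\ge V_os\tau,\qquad|A|^2\ge e^{-2s}.\tag{B.1}$$

The last inequality is Jensen's: $|A|^2$ is the average of $e^{-2\sigma}$ over $\chi$, and each $\ell_j$ has average one.

By (B1), there is a constant $T\ge1$ with $\int_{|t|\le T}|t|^4d\mu\ge cq$. Together with (A.1), this gives

$$B(h)\ge cqh^4\quad(h\le1),\qquad B(h)=\tfrac14\kappa^2h^4\|\Delta f\|^2\{1+O(h^2)\}.\tag{B.2}$$

Under (B2), it follows that $h_o\asymp N^{-1/(p+4)}\to0$ and $M_o\sim(1+p/4)V_o\asymp qh_o^4$. Moreover, $M(h)\sim M_o$ if and only if $h\sim h_o$.

Since $nM_o\asymp N^{p/(p+4)}\gg\log n$, Lemma A.1 provides $\epsilon_n\to0$ with $P(\Xi_n\le\epsilon_nM_o)\to1$. We argue along an arbitrary sequence of samples in these events.

**Proof of Theorem 3.1.** (i) Lemma B.1 gives $M(\hat h,\hat A)\le\{1+o(1)\}M_o$. By Lemma B.2, $\hat s\to0$ and $\hat h\sim h_o$. If $\hat s>0$, Lemma B.3 then gives $CV(\hat h,\hat A)>CV(\hat h,I)$ for large $n$, which is a contradiction.

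(ii) If $\hat\lambda=0$ along a subsequence, Lemma A.3(iii) gives $\hat h\sim h_o$ there. Increase a parameter attaining $\min_j\tau_j$, or the common parameter. Take $s>0$ so small that $s\to0$ and $\|Q\bar f_{\hat h}\|^2\le4s^2\|\bar f_{\hat h}\|^2=o(sV_o)$. Lemma B.3 shows that $CV$ decreases, which is again a contradiction.

For the MISE, note that

$$\mathrm{MISE}(h,A)=M(h,A)-n^{-1}\|AW_hf\|^2,\qquad q/n=o(M_o).\tag{B.3}$$

Its minimizers thus satisfy $M(h,A)\le\{1+o(1)\}M_o$. A direct computation gives

$$\mathrm{MISE}(h,A)-\mathrm{MISE}(h,I)=2\{G_h(Q)-V(h)d(Q)+O(sq/n)\}+E\|Q\bar f_h\|^2.$$

The expansion of Lemma B.3 therefore holds for the MISE, with the last term replaced by its expectation. Both arguments then apply unchanged. $\square$

**Proof of Theorem 3.2.** Pass to subsequences. If $\tau\to\infty$, the result follows from Theorem 3.1 and Lemmas A.2(ii) and A.3(iii). We may therefore suppose that $\tau$ is bounded.

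Here $\sigma=s\bar\ell$, where $\bar\ell\in[0,2]$ is the eigenvalue of $\bar L$. By concavity, $\|Qf\|\ge\frac12(1-e^{-2s})\|\bar Lf\|$. Lemmas B.1 and A.3(i) give $\|\hat Qf\|^2=O(V_o)$, so $\hat s\to0$. Lemma A.3(iii) then gives $\hat h\sim h_o$ and $\|\bar f_{\hat h}-f\|^2\sim M_o$.

For any $s\to0$, it follows that

$$\|Q\bar f_{\hat h}\|=\|Qf\|+O(sM_o^{1/2})=s\|\bar Lf\|\{1+o(1)\}.$$

Put $s=zV_o/\|\bar Lf\|^2$. By Lemma B.3,

$$CV(\hat h,A)-CV(\hat h,I)=\frac{V_o^2}{\|\bar Lf\|^2}\Big[2z\{\tau-1+o(1)\}+z^2\{1+o(1)\}\Big].$$

Comparison with $z=0$ shows that $\hat z$ is bounded. Comparison with $z=(1-\tau)_+$ then gives $\hat z=(1-\tau)_++o(1)$. Since $k\hat\lambda=\hat s\{1+o(1)\}$, the first assertion follows.

Finally, $\|\hat f-\bar f_{\hat h}\|^2=O(V_o^2/\|\bar Lf\|^2)=o(M_o)$, and Lemma A.2(ii) gives the second assertion. $\square$

**Proof of Corollary 3.1.** Suppose that $\mathrm{MISE}(h,A)=o(q)$. Lemma A.3(i) and (B.2) give $h\to0$ and $\|Qf\|^2=o(q)$. For $0<s<\infty$, concavity gives $1-e^{-\sigma}\ge\sigma(1-e^{-2s})/(2s)$. Hence

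$$\tfrac c2(1-e^{-2s})q\le\int(1-e^{-\sigma})|t|^2d\mu\le\|Qf\|\,\|\Delta f\|=o(q).$$

This inequality extends to $s=\infty$ by continuity. Thus $s\to0$, and $|A|^2\to1$ by (B.1).

The integrated variance is at least $|A|^2V(h)-C_0/n$, which exceeds $V(h)/2$ for large $n$. Therefore

$$\mathrm{MISE}/q\ge c'\{(Nh^p)^{-1}+h^4\}\ge c''N^{-4/(p+4)}.$$

This proves (ii). Under the hypothesis of (i), it implies (B2). Then $\tau\ge c'h_o^{-2}\to\infty$, and Theorem 3.1 applies. $\square$

**Lemma B.1.** *Uniformly in $(h,\lambda)$, we have $CV^*(h,A)=M(h,A)+o\{M_o+M(h,A)\}$. Consequently, $M(\hat h,\hat A)\le\{1+o(1)\}M_o$.*

**Proof.** By Lemma A.3(i),

$$|A|^2M(h)\le|A|^2V(h)+B(h)\le CM(h,A).$$

The remainder in Lemma A.2(i) is thus $O[\{\Xi_nM(h,A)\}^{1/2}]$, which is of the required order.

To bound the linear term, fix $T\geq1$ and put $g=Th_o$. Then

$$e[Q^2f]=\langle\bar f_g-W_gf,Q^2f\rangle+e[Q^2(I-W_g)f].$$

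By Lemma A.2(ii), the first term is at most $\{T^{-p}V_o+o(M_o)\}^{1/2}\|Qf\|$ in absolute value. By Lemma A.1, the second is at most $\{\Xi_nB(g)\}^{1/2}=o(M_o)$. Since $T$ is arbitrary and $\|Qf\|^2\le CM(h,A)$, the expansion follows. Comparison with $(h_o,I)$ proves the last assertion. $\square$

**Lemma B.2.** *Suppose that $\tau\ge\tau_0>1$ for a constant $\tau_0$. Every sequence $(h,\lambda)$ with $M(h,A)\le\{1+o(1)\}M_o$ satisfies $s\to0$ and $h/h_o\to1$.*

**Proof.** We may assume $s<\infty$. Otherwise, move $\lambda$ slightly so that $1\le s<\infty$ and the hypothesis still holds. The finite case then gives a contradiction.

By Lemma A.3(i) and (B.2), $\rho=h^2/h_o^2$ is bounded and $\|Qf\|^2=O(qh_o^4)$. Fix a small $\delta>0$ and let

$$\Omega=\{\sigma\le\delta,\ |t|\le\delta/h_o\}.$$

Markov's inequality gives

$$\mu(\Omega^c)\le(1-e^{-\delta})^{-2}\|Qf\|^2+Cq(h_o/\delta)^6=O(qh_o^4).$$

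Hölder's inequality and $\int|t|^6d\mu\le Cq$ then give

$$\int_{\Omega^c}\beta\,d\mu=O(qh_o^{14/3})=o(V_o),\qquad\int_{\Omega^c}\beta^2d\mu=O(qh_o^{16/3})=o(V_o).\tag{B.4}$$

Put $b=1-e^{-\sigma}\phi(ht)\ge0$. On $\Omega$, (A.1) gives $b\ge(1-C\delta)(\sigma+\rho\beta)$, with $C$ independent of $\delta$. Using $b^2\ge2b\beta-\beta^2$, $\sigma\le2s$, (B.1) and (B.4), we obtain

$$\|f-AW_hf\|^2=\int b^2d\mu\ge V_o\Big[\{1-C\delta-o(1)\}\Big(2s\tau_0+\frac p2\rho\Big)-\frac p4\Big].$$

For the variance term, (B.1) gives

$$|A|^2V(h)\ge V_oe^{-2s}\rho^{-p/2}\ge V_o\Big(1-2s-\frac p2\log\rho\Big).$$

Add the two bounds and use $M_o\sim(1+p/4)V_o$. For small $\delta$, this yields

$$s(\tau_0-1)+\frac p2(\rho-1-\log\rho)\le C\delta+o(1).$$

Both terms on the left are nonnegative, and $\delta$ is arbitrary. $\square$

**Lemma B.3.** *If $s\to0$ and $h\sim h_o$, then*

$$CV(h,A)-CV(h,I)=2V_o\Big[\{1+o(1)\}\sum_js_j\tau_j-s+o(s)\Big]+\|Q\bar f_h\|^2.$$

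**Proof.** Apply Lemma A.2(iii) with $A_0=I$. Since $|Q|\le2s$, its remainder is $o(sV_o)$. Also,

$$d(Q)=1-\prod_j(1-\lambda_j)=s\{1+O(s)\}.$$

It remains to evaluate

$$G_h(Q)=\int(1-e^{-\sigma})\,\phi(ht)\{1-\phi(ht)\}\,d\mu .$$

We have $1-e^{-\sigma}=\sigma\{1+O(s)\}$. By (A.1),

$$\big|\phi(u)\{1-\phi(u)\}-\tfrac\kappa2|u|^2\big|\le C|u|^4\le C\big(h|u|^2+h^{-1}|u|^6\big).$$

Consequently,

$$G_h(Q)=\{1+o(1)\}\int\sigma\beta\,d\mu+O(sqh^5).$$

The result follows from (B.1) and $qh^5=o(V_o)$. $\square$
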